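# The Optimal Relaxation Exponent of Cimmino's Method for Linear Inequalities

Claude

*Autonomous unpublished manuscript*

ABSTRACT

We study the Cimmino and Richardson iterations with $N$ nonnegative relaxation parameters fixed in advance. For linear equations, the best worst-case squared residual has order $N^{-2}$. We prove that for consistent systems of linear inequalities of unrestricted size it is $N^{-s+o(1)}$, where $s=\log_2(1+\sqrt2)=1.2715\ldots$. We also prove that the largest sum of $N$ such parameters whose combined effect never increases the distance to the solution set is $N^{s+o(1)}$. The silver step sizes are known to attain both orders. We show that no other fixed choice has a better exponent, even though only solvable linear systems are to be treated.

## 1. INTRODUCTION

Censor and Elfving [2] carried two methods over from linear equations to linear inequalities: the centroid method of Cimmino [3], and Richardson's iteration. They also noted that Cimmino's factor 2 can give way to a variable relaxation parameter. For equations this freedom is valuable. Parameters taken from the zeros of Chebyshev polynomials, as in Young [12], improve the order of the squared residual after $N$ steps from $N^{-1}$ to $N^{-2}$.

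This paper determines how much of that acceleration survives the passage to inequalities. With nonnegative parameters prescribed in advance, the best worst-case exponent is

$$s\triangleq\log_2(1+\sqrt2).$$

The same number governs a second question. The convergence proof in [2] rests on Fejér monotonicity at every step, which bounds each parameter. If monotonicity is required only over a whole cycle of $N$ steps, then the average parameter can be as large as $N^{s-1+o(1)}$, and no larger.

That these orders can be attained follows from the silver step sizes of Altschuler and Parrilo [1]; see also [6]. For the class of *all* smooth convex functions, lower bounds were given by Ma and Chen [10] and by Jung, Cho, and Yun [9]. Ye and Liu [11] reached the exponent $s$, and Jeong and Hong [8] the exact order $N^{-s}$.

Those results do not settle the question for linear inequalities. They exploit Huber-type behavior, in which the function falls at a constant nonzero slope. The squared residual of a linear system never does this, since its square root is convex. Moreover, Cimmino's masses must add up to one. Our proof produces the required motion inside a small fluctuation of a large residual, and then realizes it by inequalities in additional unknowns.

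Several ideas come from the works just cited. Chains of components triggered by long steps appear in [9, 10]. Nearly lossless transfer along a turning trajectory, and a recursive splitting that produces $s$, appear in [11]. Our choice of a threshold for long steps is like that in [8]. The main new ingredients are Lemma 5, which keeps the fluctuation small, and the construction in Section 5.

For the convergence of Cimmino's method on inconsistent inequalities see De Pierro and Iusem [4]. Adaptive and random step sizes are treated in [5, 7, 13].

## 2. THE RELAXED CIMMINO ALGORITHM

Consider a finite system $\langle a_i,x\rangle\le b_i$ in a Euclidean space. Let $L_i$ be the $i$th half space, $P_i$ the orthogonal projection onto it, and $L\triangleq\bigcap_iL_i$. We absorb the masses into the rows, so that $m_i\triangleq\|a_i\|^2$, and put

$$f(x)\triangleq\tfrac12\sum_i m_i\,d(x,L_i)^2=\tfrac12\sum_i(\langle a_i,x\rangle-b_i)_+^2 .$$

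The *mass* of the system is $\sum_i m_i$. For an affine function $\ell$, "the inequality $\ell\le0$ with weight $\omega$" means $\sqrt\omega\,\ell\le0$.

ALGORITHM 1. Given $x^0$ and *steps* $\alpha_1,\dots,\alpha_N\ge0$, calculate

$$x^k=x^{k-1}+\alpha_k\sum_i m_i\big(P_ix^{k-1}-x^{k-1}\big)=x^{k-1}-\alpha_k\nabla f(x^{k-1}).$$

A system is *admissible* if $L\ne\varnothing$ and its mass is at most 1. The mass can always be made equal to 1 by adding an inequality that is never violated. The numbers of unknowns and inequalities are not restricted. Define

$$E_N\triangleq\inf_{\alpha\ge0}\ \sup\ \frac{f(x^N)}{d(x^0,L)^2},$$

where the supremum is over admissible systems and $x^0\notin L$. Let $T_N$ be the supremum of $\sum_k\alpha_k$ over those $\alpha\ge0$ for which $d(x^N,L)\le d(x^0,L)$ for every admissible system and every $x^0$.

The following known result concerns the silver steps of [1]. It follows from their "s-composability," proved in [6].

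THEOREM 1. *For $N=2^j-1$ there are positive steps with sum $T=(1+\sqrt2)^j-1$ that have the following property. For every convex $F$ with 1-Lipschitz gradient and every minimizer $x^*$, the gradient iterates satisfy*

$$\|x^N-x^*\|^2+2T\big(F(x^N)-F(x^*)\big)\le\|x^0-x^*\|^2 .$$

Padding with zero steps gives $E_N=O(N^{-s})$ and $T_N\ge cN^s$ for an absolute constant $c>0$. Our main result is the converse.

THEOREM 2. *For every $\varepsilon>0$ and all sufficiently large $N$,*

$$E_N\ge N^{-s-\varepsilon},\qquad T_N\le N^{s+\varepsilon}.$$

*Hence $E_N=N^{-s+o(1)}$ and $T_N=N^{s+o(1)}$.*

The same exponents follow for every class of problems lying between those of Theorems 1 and 2. Examples are Richardson's iteration for inequalities with a positive diagonal matrix $M$ and $\rho(A^TMA)\le1$, and simultaneous projections onto closed convex sets. Inconsistent systems may also be allowed, with $f-\min f$ in place of $f$ and the least-squares solutions in place of $L$.

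COROLLARY 1. *On admissible systems, relaxation parameters computed from the iterates can attain a strictly larger worst-case exponent than any nonnegative parameters fixed in advance.*

*Proof.* Divilkovskiy [5, Theorem 4] gives an adaptive rule with error $O(N^{-51/40}\|x^0-x^*\|^2)$ for convex functions with 1-Lipschitz gradient, and $51/40>s$. ■

## 3. REDUCTION TO LINKS

A *window* is a finite list of steps $\alpha_1,\dots,\alpha_n$. We assemble bad systems from parts, each of which is violated during one window only.

DEFINITION 1. A *link with gain $B>0$* for a window is a system in unknowns $(p,w,q)\in\mathbb R\times\mathbb R^l\times\mathbb R$ such that:

(i) $(p,0,0)$ is a solution whenever $p\le0$;

(ii) the iterates from $(1,0,0)$ satisfy $p^k\ge\frac12$ for $k\le n$, and $q^k\le q^n-B$ for $k<n$;

(iii) $(p^n,w^n,q)$ is a solution whenever $q\ge q^n-B/2$.

If all steps are multiplied by $H$, we obtain a link with the same gain by dividing all weights by $H$.

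LEMMA 1. *Links for two consecutive windows can be joined into a link for their concatenation. The gains multiply and the masses add.*

*Proof.* Let $B$ be the first gain. Multiply the right-hand sides of the second link by $B$, and identify its input with $q-(q^n-B)$. By (i) and (ii), the second system is satisfied until the first window ends, and its input then equals $B$. Afterwards its input is at least $B/2$, so by (iii) the first system stays satisfied. Conditions (i)–(iii) for the union follow. ■

LEMMA 2.

(a) *If $\lambda\alpha_k<1$ for $k<n$ and $\lambda\alpha_n>1$, then one inequality of mass $\lambda$ is a link with gain $(8\lambda\alpha_n)^{-1/2}\prod_{k\le n}|1-\lambda\alpha_k|$.*

(b) *If $\alpha_n\ge\xi>0$ and $t\triangleq\sum_k\min\{\alpha_k/\xi,1\}$, then there is a link with gain $e^{-70t}$ and mass at most $16t/\xi$.*

*Proof.* (a) Take $\kappa p-q\le0$ with weight $\lambda/(1+\kappa^2)$, where $\kappa\triangleq(2\lambda\alpha_n)^{-1/2}$. With $r\triangleq\kappa p-q$ we have

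$$r^k=\kappa\prod_{j\le k}(1-\lambda\alpha_j),\qquad q^k=\frac{\kappa-r^k}{1+\kappa^2}\le\kappa\lambda\alpha_n,\qquad p^k=1-\kappa q^k\ge\tfrac12 .$$

Since $r^k>0$ for $k<n$ and $r^n<0$, Definition 1 holds with $B=|r^n|/2$.

(b) Write $\log^-y\triangleq\max\{0,-\log y\}$. The mean of $\log^-|1-\lambda\alpha|$ over $\lambda\in[2/\xi,4/\xi]$ is at most $8\alpha/\xi$ if $\alpha\le\xi/8$, and at most $\xi/\alpha\le8$ otherwise. Thus some $\lambda$ in this interval satisfies $\sum_k\log^-|1-\lambda\alpha_k|\le64t$.

Cut the window after each of the at most $4t$ steps with $\lambda\alpha_k>1$. Apply (a), Lemma 1, and the bound $(y-1)/\sqrt{8y}\ge\frac14\min\{1,y-1\}$ for $y>1$. ■

The next proposition is the core of the paper. It is proved in Sections 4 and 5.

PROPOSITION 1. *Let $0<\sigma<1/s$ and $C,B>0$. There is a number $K$ such that every window with $\alpha_n\ge1$ and $\sum_{k<n}\alpha_k^\sigma\le C$ has a link with gain $B$ and mass at most $K$.*

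Extremely long steps can be dealt with directly.

LEMMA 3. *If some step exceeds $46(N+1)^{15}$, then there are an admissible system and $x^0$ with $d(x^0,L)\le1$, $d(x^N,L)\ge2$, and $f(x^N)\ge1$.*

*Proof.* Order the steps as $\alpha_{(1)}\ge\dots\ge\alpha_{(N)}$, and put $D_j\triangleq(N+1)^2+\sum_{i>j}\alpha_{(i)}$. Let $m$ be the largest index with $\alpha_{(m)}\ge8D_m/m$, or $0$ if there is none. For $j>m$ we have $D_{j-1}\le(1+1/j)^8D_j$. Hence $D_m\le(N+1)^{10}$, and in particular $m\ge1$.

Let $k_1<\dots<k_m$ be the positions of the $m$ longest steps. Let $S_0,\dots,S_m$ be the sums of the steps before, between, and after them. Start from $(1,0,\dots,0)$, and for $0\le i\le m$ impose

$$r_i\triangleq x_i-x_{i+1}-b_i\le0\quad\text{with weight}\quad\omega_i\triangleq\frac1{4(S_i+N+1)} .$$

Here $b_0=0$, and $b_i$ is the value of $x_i$ at iterate $k_i-1$ for the system formed by the earlier inequalities. In that system $x_i$ is nondecreasing. Thus $b_i\ge0$, and inequality $i$ is satisfied before iterate $k_i$. The origin is a solution, and the mass is at most 1.

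During the steps forming $S_i$, the new value of $r_i$ is at least $(1-2\alpha_k\omega_i)r_i$, so $r_i$ keeps at least half its size. Also $r_i^{k_i}=\alpha_{k_i}\omega_{i-1}r_{i-1}^{k_i-1}$. By the arithmetic–geometric mean inequality,

$$r_m^N\ge\frac12\prod_{i=1}^m\frac{\alpha_{k_i}}{8(S_{i-1}+N+1)}\ge\frac{\alpha_{(1)}}{16D_m}.$$

Since $\omega_m\ge1/(4D_m)$, both conclusions follow. ■

PROPOSITION 2. *Let $\varepsilon>0$ and let $N$ be sufficiently large. If $T\triangleq\sum_k\alpha_k>N^{s+\varepsilon}$, then there are an admissible system and $x^0$ with*

$$d(x^0,L)\le1,\qquad d(x^N,L)\ge2,\qquad f(x^N)\ge N^{-s-\varepsilon}.$$

*Proof.* We first show how to finish a link. Suppose it has gain $G$ and is followed by steps with sum $S$. Add the inequality $q\le q^n-G$ with weight $1/(4+4S)$. Its residual is $G$ at the end of the window and stays above $G/2$ afterwards. Therefore

$$d(x^N,L)\ge\frac G2,\qquad f(x^N)\ge\frac{G^2}{32(1+S)}.\tag{1}$$

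By Lemma 3 we may assume $T\le46(N+1)^{16}$. Choose $0<\sigma'<\sigma<1/s$ and $\varepsilon'>0$ with $(1+\varepsilon')/\sigma'<s+\varepsilon$, and put $t_0\triangleq N^{(1+\varepsilon')/\sigma'}$. Let $Q(t)$ be the number of steps that are at least $t$, and let $H$ maximize $t^{\sigma'}Q(t)$ on $(0,t_0]$.

If the maximum were below $N^{1+\varepsilon'}$, then $Q(t_0)=0$ and $T=\int_0^{t_0}Q\le t_0/(1-\sigma')$, contrary to the hypothesis. Hence $H\ge N^{\varepsilon'}$. With $Q\triangleq Q(H)$ and $C_0\triangleq\sigma/(\sigma-\sigma')$, maximality gives

$$\sum_{\alpha_k<H}(\alpha_k/H)^\sigma\le\int_0^1\sigma t^{\sigma-1}Q\,t^{-\sigma'}\,dt=C_0Q.\tag{2}$$

Cut the list after each step that is at least $H$. This yields $Q$ windows and a remainder. The *load* of a window is its contribution to the sum in (2).

Consider $m$ consecutive windows with total load at most $2C_0m$. At least half of them have load at most $4C_0$, and to these we apply Proposition 1. To the others we apply Lemma 2(b). The joined link has gain at least $B^{m/2}e^{-70(1+2C_0)m}$. For a suitable constant $B$, it therefore has gain $4^m$ and mass at most $K'm/H$, where $K'$ does not depend on $N$.

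*Case* 1: $Q\le\sqrt H$. Use all $Q$ windows. The mass of the link tends to zero as $N\to\infty$, and the remainder has sum at most $C_0QH$. By (1), $d(x^N,L)\ge2$, and $f(x^N)$ is at least a constant times $1/H\ge1/t_0$. This suffices.

*Case* 2: $Q>\sqrt H$. Put $m\triangleq\lfloor\sqrt H\rfloor$. There are at least $Q/(2m)$ disjoint groups of $m$ consecutive windows, so one of them has load at most $2C_0m$. If it begins the list, use its link as in Case 1.

Otherwise the group is preceded by a step $\alpha_k\ge H\ge1$, and we need a delayed start. Take unknowns $(y,p)$ starting at $(1,0)$, and impose $y\le0$ with weight $1/(4T)$. Under this inequality alone, $y$ decreases within $[\frac34,1]$, and it drops by at least $1/(6T)$ in step $k$. Let $b$ be the midpoint of that drop, and add $y-p\le b$ with weight $1/(100T^2)$.

The added inequality lowers $y$ and raises $p$, each by at most $1/(100T)$. Its residual is at least $1/(16T)$ at iterate $k-1$. From iterate $k$ on it is satisfied, provided $p\ge0$. Thus $p$ is nondecreasing up to iterate $k$, and it jumps by some $B_0\ge1/(1600T^3)$ in step $k$. Attach the link of the group to $p-p^{k-1}$, as in Lemma 1.

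In either situation, (1) holds with $G\ge4^m/(1600T^3)$ and $S\le T$. Since $4^m$ outgrows every power of $N$, the conclusions follow. In both cases the origin is a solution, $\|x^0\|=1$, and the mass is at most 1 for large $N$. ■

*Proof of Theorem 2.* The bound on $T_N$ is immediate from Proposition 2. For $E_N$, apply Proposition 2 with $\varepsilon/2$ when $T>N^{s+\varepsilon/2}$. Otherwise take the single inequality $x\le0$ with weight $1/(4+4T)$ and $x^0=1$, which gives $f(x^N)\ge1/(32+32T)$. ■

## 4. A POLYHEDRAL MODEL

Suppose that Proposition 1 is false. Then there are windows $W_\nu$, $\nu=1,2,\dots$, satisfying its hypotheses, such that $W_\nu$ has no link with gain $B$ and mass at most $\nu$. We shall obtain a contradiction by constructing links of bounded mass along a subsequence.

Lay the nonfinal steps of $W_\nu$ end to end as intervals, beginning at $0$. Along a subsequence, their total length converges to some $T\le C^{1/\sigma}$, and for each $i$ the $i$th longest interval converges. The limits of positive length are called *limit steps*. We write $|u|$ for the length of a limit step $u$, and use the same letter for its counterpart in $W_\nu$.

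At most $C\xi^{-\sigma}$ nonfinal steps have length at least $\xi$, and the shorter ones have total length at most $C\xi^{1-\sigma}$. The same bounds hold for the limit steps, which therefore cover $[0,T]$ up to a null set. Let $\delta(u,v)$ be the distance from the end of $u$ to the start of a later limit step $v$. Let $\delta(0,v)$ be the starting time of $v$.

LEMMA 4. *We have $T>0$. Every right neighborhood of $0$ contains a whole limit step, and so does every interval adjoining a limit step on either side.*

*Proof.* Otherwise the covering property shows that $T=0$, or a limit step begins at $0$ or ends at $T$, or two limit steps touch. In each case there are $\xi>0$ and a subwindow of $W_\nu$ with these properties:

- its last step is at least $\xi$;
- its other steps have sum tending to zero;
- it begins $W_\nu$ or follows a step of length at least $\xi$.

Use Lemma 2(a) on this subwindow with a large fixed $\lambda$. The gain is at least $(1-o(1))(\lambda\xi-1)/\sqrt{8\lambda\xi}$. Use Lemma 2(b) before and after it. For large enough $\lambda$ we obtain gain $B$ with bounded mass, a contradiction. ■

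Fix $c\in(0,1)$ so close to 1 that

$$\rho\triangleq\frac{2}{(1+c^{-2})s}>\sigma .$$

DEFINITION 2. A *route to $v$* consists of limit steps $u_1<\dots<u_l=v$ and *speeds* $G_1,\dots,G_l>0$ with

$$G_{i+1}\,\delta(u_i,u_{i+1})=c\,G_i|u_i|.\tag{3}$$

Put $u_0\triangleq0$. The $i$th *leg* consists of the steps after $u_{i-1}$, up to and including $u_i$. The *energy* of the route, on the closed gap between $u_{i-1}$ and $u_i$, is $G_i^2\delta(u_{i-1},u_i)$.

LEMMA 5. *For every limit step $v$ and every $\Gamma>0$, there is a finite family of routes to $v$ whose energies add up to at most 1 at every time, and whose squared final speeds add up to at least $\Gamma$.*

*Proof.* By Lemma 4, choose a limit step $w<v$ with $\delta(w,v)\le(1-c^2)/(32\Gamma)$. For $\xi<\min\{|w|,|v|\}$, *mark* those limit steps up to $v$ that have length at least $\xi$. A *run* is the gap between consecutive marked steps, or the gap before the first one.

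Assume that the assertion fails. Up to scaling, only finitely many routes use marked steps alone, and their energies are constant on runs. Linear programming duality gives a measure $\pi$ on the set of runs, of total mass at most $\Gamma$, such that the $\pi$-integral of the energy of each such route to $v$ is at least its squared final speed. Enlarge $\pi$ so that it is positive on every run and has total mass at most $2\Gamma$.

For a marked step $u$, let $\psi_u^2$ be the least value of this integral over marked routes to $u$ with final speed 1. Then $0<\psi_u\le\sqrt{2\Gamma T}$ and $\psi_v\ge1$. Put $r_u\triangleq c^2|u|/\psi_u$. For $u<u'$, extending a route by one leg gives

$$\psi_{u'}^2\le\frac{c^2\delta(u,u')^2}{r_u^2}+\delta(u,u')\,\pi(u,u'),$$

where $\pi(u,u')$ is the measure of the runs between $u$ and $u'$. Call the pair $(u,u')$ *bad* if $r_u\psi_{u'}>\delta(u,u')$. A bad pair satisfies

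$$(1-c^2)\psi_{u'}^2\le\delta(u,u')\,\pi(u,u').\tag{4}$$

Start with the marked steps from $w$ to $v$. As long as a bad pair of remaining steps has remaining steps strictly between its members, delete those intermediate steps. Number the survivors $0,\dots,n+1$.

Let $D$ be the set of $i$ for which $(i,i+1)$ is bad. Put $y_i\triangleq0$ for $i\in D$, and $y_i\triangleq\delta(i,i+1)$ otherwise. In the latter case $y_i$ is the length of a single run.

We apply Lemma A2 of the Appendix with $\theta=c^{-2}$. Since $\theta r_j\psi_j$ is the length of step $j$, the quantity $\Delta(i,j)$ defined there is at least $\delta(i,j)$. The hypothesis of that lemma holds for consecutive pairs by construction, and for the other pairs because they are not bad. As $\psi_v\ge1$, we obtain

$$\sum_i(y_i/r_w)^\rho+\Big(\sum_{i\in D}\psi_{i+1}\Big)^{1/2}\ge1 .$$

By (4) and the Cauchy–Schwarz inequality,

$$\sum_{i\in D}\psi_{i+1}\le\Big(\frac{2\Gamma\,\delta(w,v)}{1-c^2}\Big)^{1/2}\le\frac14 .$$

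Hence $\sum_iy_i^\rho\ge\frac12\big(c^2|w|/\sqrt{2\Gamma T}\big)^\rho$, a bound independent of $\xi$. On the other hand, Hölder's inequality gives

$$\sum_iy_i^\rho\le(C\xi^{-\sigma})^{1-\rho}(C\xi^{1-\sigma})^\rho=C\xi^{\rho-\sigma}.$$

This is a contradiction for small $\xi$. ■

We now convert routes into gradient iterates.

LEMMA 6. *Let $B'>0$. There are a limit step $u^*$, an integer $M$, and $\mu>0$ such that the following holds for all large $\nu$.*

*Let $\alpha_1,\dots,\alpha_n$ be the steps of $W_\nu$ up to and including $u^*$. There are affine functions $\ell_0,\dots,\ell_M$ of $X=(p,x,q)$, with dimension and coefficients bounded independently of $\nu$, such that the gradient iterates $X^k$ of*

$$\tfrac12(\ell_0)_+^2+\tfrac12\big(\max_{1\le j\le M}\ell_j\big)_+^2,\qquad X^0=(1,0,0),\tag{5}$$

*have these properties.*

(a) *The steps split into $M$ consecutive phases, each ending with a fixed limit step. At the start of every step of phase $j$ we have $\ell_j\ge\mu$, and $\ell_j\ge\ell_i+\mu$ for $i\notin\{0,j\}$. If $j<M$, we also have $\ell_0\le-\mu$ there.*

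(b) *Only $\ell_0$ depends on $q$, it decreases in $q$, and $\nabla\ell_0\perp\nabla\ell_M$.*

(c) *At $(p,0,0)$ with $p\le0$, every $\ell_j$ is at most $-\mu$.*

(d) *We have $p^k\ge0.6$ for all $k$, and $q^k\le q^n-2B'$ for $k<n$. At $(p^n,x^n,q^n-B')$ we have $\ell_0\le-\mu$, $\ell_M\le-\mu$, and $\ell_i\le\ell_M-\mu$ for $0<i<M$.*

*Proof.* *Step* 1: *Constants.* Let $u^*$ be the first of the longest limit steps. Choose $\lambda=\beta^2$ with $1<\lambda|u^*|<1.1$ and with $\lambda|u|<1$ for all earlier limit steps. Then $\prod_{k<n}(1-\lambda\alpha_k)$ is bounded away from zero for large $\nu$.

Fix $\eta\in(0,\frac12)$ with $(1+\eta)c<(1-\eta)^2$. Choose a limit step $v<u^*$ that ends before time $\eta/(2\lambda)$. By Lemma 5 and scaling, take routes to $v$ with total energy at most $\eta/4$, whose squared final speeds add up to a large number $\Gamma$, to be specified in Step 5.

Next choose an integer $J$ and an angle $\gamma>0$ with $J\gamma<\pi/2$, such that $\cos^J\!\gamma\,\sin J\gamma\ge1-\eta$ and $\cos J\gamma$ is small. By (3), we can arrange that on every route, for $i\ge2$,

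$$(1-\eta)^2G_{i-1}|u_{i-1}|>(1+\eta)\,G_i\big(\delta(u_{i-1},u_i)+|u_i|\cos J\gamma\big).\tag{6}$$

*Step* 2: *A prescribed motion.* For the steps up to $v$, let $\tilde\alpha_k\in[(1-\eta)\alpha_k,(1+\eta)\alpha_k]$ be arbitrary. In this proof, a *margin* is a positive lower bound independent of $\tilde\alpha$ and of large $\nu$.

Give each route its own coordinates $x_0,\dots,x_l$, initially zero. For its $i$th leg, define vectors in the $(x_{i-1},x_i)$ plane by

$$g_j\triangleq G_i\cos^j\!\gamma\;(\cos j\gamma,\,-\sin j\gamma),\qquad0\le j\le J .$$

Choose limit steps $w_1<\dots<w_J$ in this leg, shortly before $u_i$. Each step of the leg moves the point by $-\tilde\alpha_kg_j$, where $j$ is the number of the steps $w_1,\dots,w_J$ already completed.

Let $e_j$ be affine functions with gradients $g_j$, normalized as follows. At the start of $u_i$ we have $e_J=\zeta$, a small positive constant. At the midpoint of the move made in $w_j$ we have $e_j=e_{j-1}$. The *leg function* is $\max\{0,e_0,\dots,e_J\}$.

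*Step* 3: *The leg functions produce this motion.* While $g_h$ is in use, $e_j-e_{j-1}$ changes, per unit of $\tilde\alpha$, by

$$-\langle g_j-g_{j-1},g_h\rangle=G_i^2\cos^{h+j-1}\!\gamma\;\sin\gamma\;\sin\big((j-h)\gamma\big).$$

Thus $e_j-e_{j-1}$ is negative up to the start of $w_j$, and positive while $g_j$ is in use. Both signs have a margin proportional to $|w_j|$. For $j<J$, the later loss up to the start of $u_i$ is at most $2G_i^2\delta(w_{j+1},u_i)$. By Lemma 4 we can choose the $w_j$ successively so that this loss is less than half the margin.

Consequently, at the start of each step of the leg, the prescribed $e_j$ exceeds the other pieces with a margin. All pieces decrease along the leg, at rates at most $G_i^2$. Hence at these points the leg function lies between $\zeta$ and $\zeta+2G_i^2\delta(u_{i-1},u_i)$.

At all other points of the motion every $e_j$ is negative with a margin, provided $\zeta$ and $\delta(w_1,u_i)$ are small. There are two cases.

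- *After the leg.* The coordinate $x_{i-1}$ is below its value at the start of $u_i$, with a margin. By (6) for the next leg, if there is one, $x_i$ never falls below its value at the start of $u_i$. Each $e_j$ is strictly increasing in $x_{i-1}$ and nonincreasing in $x_i$, and it was at most $\zeta$ at the start of $u_i$.
- *Before the leg* ($i\ge2$). By (6), $x_{i-1}$ is again below its value at the start of $u_i$, with a margin. Also $x_i=0$ differs from its value there by at most $2G_i(|w_1|+\delta(w_1,u_i))$, which we may take as small as we please.

Let $F(x)$ be the sum of all leg functions. For small $\zeta$, at the start of each step up to $v$ we have $0\le F\le\eta$, and the prescribed move equals $-\tilde\alpha_k\nabla F$.

*Step* 4: *A fixed point.* Put

$$\varphi\triangleq\beta p-2+F(x),\qquad p^0\triangleq3/\beta,\qquad p^k\triangleq p^{k-1}-\beta\tilde\alpha_k .$$

By the choice of $v$ we have $\beta^2\sum_k\tilde\alpha_k\le\eta$. So the value $\varphi^{k-1}$ of $\varphi$ at the start of each of these steps lies in $[1-\eta,1+\eta]$.

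The map $\tilde\alpha\mapsto(\alpha_k\varphi^{k-1})_k$ is therefore a continuous map of a box into itself. Take a fixed point, by Brouwer's theorem. The motion is then the gradient iteration for $\frac12\varphi_+^2$ with the true steps.

Let $\ell_1,\dots,\ell_M$ be the successive active affine pieces of $\varphi$. They are distinct, since each route passes through its pieces in order. The last one, $\ell_M=\beta p-2$, is active after $v$.

*Step* 5: *The output.* Let $\Omega e$, with $\|e\|=1$, be the displacement of the last coordinates of the routes during $v$. Then $\Omega\ge\frac12(1-\eta)^2|v|\sqrt\Gamma$. Put $P(x)\triangleq\langle e,x-x^-\rangle$, where $x^-$ is the point at the start of $v$. We have $P\le0$ up to the start of $v$, and $P=\Omega$ at its end.

Let $\ell_0\le0$ be the inequality of Lemma 2(a), of mass $\lambda$, for the steps after $v$. Its input is $P-\Omega/2$, and its output is a new unknown $q$. It keeps $P\ge3\Omega/4$, so all leg functions remain zero, with their margins.

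In the last step, $q$ rises above all its earlier values by at least $c_0\Omega$, where $c_0>0$ is independent of $\Gamma$ and $\nu$. With $c_0$ small enough, $\ell_0$ is then negative with a margin even if $q$ is lowered by $c_0\Omega/2$.

Meanwhile each step multiplies $\ell_M$ by $1-\lambda\alpha_k$. So $\ell_M$ is positive with a margin until the last step, after which it is negative with a margin and exceeds $-0.2$. In particular $\beta p\ge1.8$ throughout. At $(p,0,0)$ with $p\le0$, we have $\ell_j\le\eta-2$ for $j\ge1$.

Choose $\Gamma$ so that $c_0\Omega\ge2B'p^0$. Finally divide all unknowns and constant terms by $p^0$. This gives (a)–(d). ■

## 5. THE MODEL AS A SYSTEM OF INEQUALITIES

It remains to remove the maximum from (5). We use an extra unknown that tracks its value. This makes the iteration unstable under long steps, so the unstable component must be made to vanish exactly after every change of phase.

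LEMMA 7. *For all large $\nu$, the steps $\alpha_1,\dots,\alpha_n$ of Lemma 6 have a link with gain $B'$ and with mass bounded independently of $\nu$.*

*Proof.* We choose parameters in this order: $\epsilon$ small; $V$, $U$, $\Lambda$ large; $\tau$ small; and finally $\nu$ large. The symbol $o(1)$ denotes a quantity that these successive choices make arbitrarily small. Constants in $O(\tau)$ may depend on $\epsilon,V,U,\Lambda$, but not on $\tau$ or $\nu$. Let $\xi>0$ be a lower bound for the last steps of the phases.

*Step* 1: *The system.* By Lemma 4, each phase contains a limit step that ends within time $\tau<\xi$ of the start of the phase. Let $\hat\alpha_j$ be the longest step of phase $j$ up to that limit step. The steps of the phase up to and including $\hat\alpha_j$ form its *opening*. For fixed $\tau$, the numbers $\hat\alpha_j$ are bounded away from zero.

Introduce unknowns $y_1,\dots,y_M,z$, initially zero. Put

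$$y_0\triangleq0,\qquad Z\triangleq\Lambda z,\qquad h_j\triangleq\ell_j-\epsilon y_j-Z,\qquad R_j\triangleq h_j+V(y_{j-1}-y_j-Y_j).$$

The system consists of the following inequalities, for $1\le j\le M$:

- (A) $\ell_0\le0$ and $Z\le0$, with weight 1;
- (B$_j$) $h_j\le t_j$, with weight $U$;
- (C$_j$) $R_j\le0$, with weight $1/(\hat\alpha_j\|\nabla R_j\|^2)$.

The constants $t_j$ and $Y_j$ are determined below. The mass is bounded independently of $\nu$.

Put $\gamma_j\triangleq\|\nabla\ell_j\|^2+\epsilon^2$. By the intermediate value theorem there is $\theta_j\in(0,1)$ with

$$\Lambda^2(1-\theta_j)=\frac{U\gamma_j\theta_j}{U+\theta_j}\triangleq\lambda_j .$$

Then $\theta_j=1+o(1)$ and $\lambda_j=\|\nabla\ell_j\|^2+o(1)$. Call a point *$j$-balanced* if

$$U(h_j-t_j)=\theta_jZ>0 .$$

From such a point, a step $\alpha$ under $Z\le0$ and (B$_j$) multiplies both $Z$ and $h_j-t_j$ by $1-\alpha\lambda_j$. It moves $X$ by $-\alpha\theta_jZ\nabla\ell_j$, and it raises $y_j$ by $\alpha\epsilon\theta_jZ$.

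*Step* 2: *A provisional orbit.* For $t\in[-\mu/4,\mu/4]^M$, define an orbit as follows.

1. On arrival at phase $j$, let $Y_j$ be the current value of $y_{j-1}-y_j$.
2. During the opening, use (A), all the (B$_i$), and (C$_j$).
3. At the end of the opening, put $t_j'\triangleq h_j-\theta_jZ/U$.
4. For the rest of the phase, use only (A) and (B$_j$), with $t_j'$ in place of $t_j$.

We show by induction on the phase that $X$ stays within $o(1)$ of the iterates of Lemma 6, and that $y=o(1)$. We also show that $h_j=o(1)$ from the end of the opening through the end of phase $j$.

On arrival, $Z=0$ if $j=1$, and $Z=\ell_{j-1}+o(1)$ otherwise. By Lemma 6(a), $R_j=h_j$ is bounded and at least $\mu-o(1)$.

Under (C$_j$) alone, each step of the opening is a relaxed projection with parameter $\alpha_k/\hat\alpha_j\le1$, and the last step is the exact projection. These maps are nonexpansive. The other inequalities in use have a gradient whose Lipschitz constant is independent of $\tau$. Hence, during the opening, the orbit stays within $O(\tau)$ of the segment from the arrival point to its projection on $\{R_j=0\}$. It ends within $O(\tau)$ of that projection.

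Along this segment $X$ and $y$ change by $O(V/\Lambda^2)$. So at the end of the opening

$$h_j=o(1),\qquad Z=\ell_j+o(1),\qquad t_j'=o(1).$$

The point is now $j$-balanced with respect to $t_j'$. In the model (5), each step of phase $j$ multiplies $\ell_j$ by $1-\alpha_k\|\nabla\ell_j\|^2$. The inequality $\ell_0\le0$ is inactive if $j<M$, and by Lemma 6(b) it does not affect $Z$ or $h_M$ if $j=M$. The sum of the steps is bounded. Comparison with Step 1 therefore shows that $X$ and $Z$ follow the model values of $X$ and $\ell_j$ within $o(1)$. In particular $\theta_jZ\ge\mu/2$ at the start of each remaining step, so balance persists. This completes the induction.

The map $t\mapsto t'$ is continuous and sends the cube into itself. We take a fixed point $t=t'=o(1)$, together with the corresponding $Y_j$.

*Step* 3: *The opening ends with $R_j\le0$.* Let $W^-$ and $W^+$ be the points before and after the step $\hat\alpha_j$. Let $f_1$ be the part of $f$ due to (A) and the (B$_i$). Then

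$$R_j(W^+)\le-\hat\alpha_j\langle\nabla R_j,\nabla f_1(W^-)\rangle .$$

We have $\langle\nabla R_j,\nabla h_i\rangle=\Lambda^2+O(V)>0$ for all $i$, and $\langle\nabla R_j,\nabla h_j\rangle\ge\Lambda^2+\gamma_j$. The inequality $\ell_0\le0$ contributes nothing, being inactive if $j<M$ and orthogonal to $\nabla R_j$ if $j=M$. Therefore

$$\langle\nabla R_j,\nabla f_1(W^-)\rangle\ge\chi(W^-),\qquad\chi\triangleq(\Lambda^2+\gamma_j)\,U(h_j-t_j)_+-\Lambda^2Z_+ .$$

The function $\chi$ is nondecreasing in the direction $\nabla R_j$. Also $W^-=W^++a\nabla R_j+O(\tau)$ for some $a\ge0$. By balance, $\chi(W^+)=\theta_j\lambda_jZ/U$, which has a positive lower bound independent of $\tau$ and $\nu$. Hence $\chi(W^-)>0$ for small $\tau$, and so $R_j(W^+)\le0$.

*Step* 4: *The omitted inequalities are satisfied.* After the opening of phase $j$, we have $h_i-t_i=\ell_i-\ell_j+o(1)<0$ for $i\ne j$. During the same steps $h_j$ is nonincreasing, $y_j$ is nondecreasing, and $y_{j-1}$ is constant. So $R_j\le0$ persists.

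It remains to consider (C$_j$) outside phase $j$. Within openings, the coordinates $y_i$ change by a total of $O(V/\Lambda^2)+O(\tau)$. Outside openings, $y_i$ changes only in phase $i$. There it is nondecreasing, and it rises by at least $\epsilon\mu\xi/2$ in the last step. Hence

$$y_{j-1}-y_j-Y_j\le-\epsilon\mu\xi/4$$

at the start of every step outside phase $j$, and also at the final point. Along the orbit, $h_j$ is bounded independently of the parameters. So $R_j<0$ at all these points once $V$ is large.

The provisional orbit is thus the true orbit of Algorithm 1 for the full system.

*Step* 5: *The conditions of Definition 1.* Take $w\triangleq(x,y,z)$. Condition (i) follows from Lemma 6(c), because $t_j=o(1)$ and $Y_j\ge0$. Condition (ii) follows from Lemma 6(d).

At the final point, $Z=\ell_M+o(1)<0$ and $h_M-t_M=\theta_MZ/U<0$. The other (B$_i$) hold by Lemma 6(d), and the (C$_i$) hold by Step 4. Only $\ell_0$ involves $q$, so Lemma 6(d) gives (iii). ■

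*Proof of Proposition 1.* For large $\nu$, Lemma 2(b) with $\xi=1$ gives the steps of $W_\nu$ after $u^*$ a link with gain $e^{-70(T+2)}$ and bounded mass. Apply Lemma 7 with $B'\triangleq Be^{70(T+2)}$, and join the two links by Lemma 1. The resulting links for $W_\nu$ have gain $B$ and bounded mass, contrary to the choice of $W_\nu$. ■

## APPENDIX

This appendix supplies the estimate used in Lemma 5. The first lemma is the familiar inequality behind the composition of silver schedules; compare [6].

LEMMA A1. *If $0<x<1$ and $a\triangleq(1-x)/(1+x)$, then $a^{1/s}+x^{1/s}\ge1$.*

*Proof.* The map $x\mapsto a$ is a decreasing involution with fixed point $x_0=\sqrt2-1$, so we may assume $x\ge x_0$. The sum equals 1 at $x_0$ and at 1.

Its derivative has the sign of $m(x)\triangleq\log k(x)-\log k(a)$, where $k(t)\triangleq t^{1/s-1}(1+t)$. Now $m(x_0)=0$, and

$$(1+x)\,m'(x)=\frac2s-\Big(1-\frac1s\Big)\Big(\frac1x+\frac1a\Big)$$

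is decreasing on $[x_0,1)$. Hence $m$ can change sign only from positive to negative. The minimum of the sum is therefore attained at an endpoint. ■

When $D=\varnothing$, the next lemma is a form of the splitting estimates in [9, 11]. The term involving $D$ is what controls the energy in Lemma 5.

LEMMA A2. *Let $\theta\ge1$, $\rho\triangleq2/((1+\theta)s)$, and $D\subseteq\{0,\dots,n\}$. Let $r_0,\dots,r_n$ and $\psi_{n+1}$ be positive, and let $\psi_1,\dots,\psi_n$ and $y_0,\dots,y_n$ be nonnegative. Suppose that for all $0\le i<j\le n+1$,*

$$r_i\psi_j\le\Delta(i,j)\triangleq\sum_{i\le k<j}\big(y_k+1_D(k)\,r_k\psi_{k+1}\big)+\theta\sum_{i<k<j}r_k\psi_k .\tag{7}$$

*Then*

$$\Phi\triangleq\sum_{k}\Big(\frac{y_k}{r_0\psi_{n+1}}\Big)^\rho+\Big(\sum_{k\in D}\frac{\psi_{k+1}}{\psi_{n+1}}\Big)^{1/2}\ge1 .$$

*Proof.* We use induction on $n$, the case $n=0$ being immediate. Fix $r$ and $\psi_{n+1}$. The constraints define a polyhedron in the nonnegative orthant of the other $2n+1$ variables. The function $\Phi$ is concave and nondecreasing, so it suffices to consider a vertex.

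*Case* 1: $\psi_k=0$ for some $1\le k\le n$. Delete the index $k$. Replace $r_{k-1}$ by $\max\{r_{k-1},r_k\}$ and $y_{k-1}$ by $y_{k-1}+y_k$. Let $k-1$ belong to the new set $D$ exactly when $k$ belonged to the old one.

No $\Delta(i,j)$ decreases. The constraints starting at $k-1$ follow from the old constraints starting at $k-1$ and at $k$. Since $\Phi$ does not increase, the induction hypothesis applies.

*Case* 2: all $\psi_k>0$. The constraint $y_k\ge0$ is implied by (7) for the pair $(k,k+1)$. So at least $2n+1$ of the constraints (7) are equalities.

Two equality pairs $(i,j)$ and $(i',j')$ cannot satisfy $i<i'<j<j'$. To see this, write $\Delta(i',j)=Q$, $\Delta(i,j)=P+Q$, and $\Delta(i',j')=Q+R$, where $P,R>0$. Then we would have

$$(P+Q)(Q+R)=r_i\psi_{j'}\cdot r_{i'}\psi_j\le(P+Q+R)\,Q,$$

which is false.

Regard $0,\dots,n+1$ as the vertices of a convex polygon. The equality pairs are $2n+1$ noncrossing sides and diagonals, so they form a triangulation. Hence there is an index $k$ for which $(0,k)$, $(k,n+1)$, and $(0,n+1)$ are all equality pairs. With $a\triangleq\psi_k/\psi_{n+1}$ and $x\triangleq r_k/r_0$, this gives

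$$a+x+\theta ax=1 .$$

Put $\kappa\triangleq(1+\theta)/2$ and $\omega\triangleq x^\rho$. Two applications of Bernoulli's inequality, the second using $1/\rho\ge\kappa$, give

$$\frac1a=1+\frac{2\kappa x}{1-x}\le\Big(\frac{1+x}{1-x}\Big)^\kappa,\qquad\frac1x-1\ge\kappa\Big(\frac1\omega-1\Big).$$

The first inequality and Lemma A1 yield $a^\rho\ge1-x^{1/s}\ge1-\omega$. The second yields $1/a\le(1+\omega)/(1-\omega)$. Thus

$$1-\omega\le a^\rho,\qquad\frac{(1-\omega)^2}{a}+\omega^2\le1 .\tag{8}$$

Write $\Phi=C_1+C_2+\sqrt{D_1+D_2}$, where the subscripts 1 and 2 refer to the terms with index less than $k$ and at least $k$, respectively. The induction hypothesis on the two sides of $k$ gives

$$\frac{C_1}{a^\rho}+\sqrt{\frac{D_1}a}\ge1,\qquad\frac{C_2}{\omega}+\sqrt{D_2}\ge1 .$$

Multiply these by $1-\omega$ and $\omega$, and add. By (8) and the Cauchy–Schwarz inequality, $\Phi\ge1$. ■
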